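# Nonstationary Nonparametric Online Learning: Tracking Drift on an Unknown Nonlinear Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drifting concept can be a complicated function of the input and still have few degrees of freedom in time. We study online learning on the unit ball of a reproducing kernel Hilbert space (RKHS), with adversarial exp-concave losses of bounded gradient. The comparators move in an unknown, possibly nonlinear set of fixed covering dimension $q\ge1$.

For horizon $T$ and path length $1\le W\le T$, we show that the minimax dynamic regret, in the worst case over bounded kernels, is
$$T^{1/3}W^{2/3}+T^{1/2}W^{\beta_q}$$
up to logarithmic factors. Here $\beta_q=0$ for $q\le2$ and $\beta_q=(q-2)/(2q-2)$ otherwise. The first term is the cost of tracking one scalar. Without the structure, the rate is $\sqrt{TW}$.

The learner behind this bound takes exponential time. Our main result is a deterministic polynomial-time kernel method that nearly attains the scalar rate on long streams. At speed $v=W/T$, its average regret is $O(v^{2/3-\delta})$ for any fixed $\delta\in(0,1)$ once $T\ge v^{-O(q/\delta)}$. When it is tuned to $v,q,\delta$, its model order is independent of the horizon and the input dimension. In contrast, for worst-case kernels, every filter that is linear in the labels has average regret $\Omega(v^{(q+2)/(2q+3)})$, even if it knows the set.

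## I. Introduction

The target of a learning problem may be intricate while the way it changes is simple. The two synthetic experiments of Bedi, Koppel, Rajawat and Sadler [1] are of this kind. One is a sinusoid whose amplitude, frequency and phase vary. The other is a Gaussian mixture that slides in one direction. Their analysis, however, measures only how much the problem changes. Meta-learning exploits shared structure, but, as [1] observes, it needs representative data in advance. We ask whether an online kernel learner can exploit such structure without being told what it is.

**Online convex optimization.** At time $t$ the learner selects $f_t$ in the unit ball $\mathbb B$ of an RKHS $\mathcal H$ and then observes a loss $L_t$. Its dynamic regret against $u=(u_1,\dots,u_T)\in\mathbb B^T$ is
$$\mathbf{Reg}_T(u)=\sum_{t=1}^T\big[L_t(f_t)-L_t(u_t)\big].$$
Suppose that $u$ has path length at most $W=vT\ge1$. For curved losses such as the square loss, a scalar target can be tracked with average regret about $v^{2/3}$ [5]. In high dimension the best possible average regret is $v^{1/2}$ [6]. We determine which rate applies when the target is nonparametric but moves in a set of low dimension.

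### A. Related Work and Contributions

For convex losses, the optimal dynamic regret is $\sqrt{T(1+W)}$ [2], [3]. The bound $O(1+T\sqrt\epsilon+W)$ stated in [1], with compression budget $\epsilon$, concerns only the per-round minimizers. Label noise can make their path length linear in $T$.

Baby and Wang [5] obtained the rate $T^{1/3}W^{2/3}$ for exp-concave losses in fixed dimension $d$. Li et al. [6] showed that the sharp dimension factor is $d^{1/3}$, until the rate saturates at $\sqrt{TW}$. The RKHS bounds of [7] rely on approximating the kernel by a known finite-dimensional subspace. Other methods exploit dynamical models [8] or dictionaries [9] that are supplied to the learner.

The closest line of work concerns recurring concepts [11]. Herbster, Pasteris and Tse [12] treat finitely many concepts in an RKHS. With $K$ switches, their bounds are of order at least $\sqrt{KT}$. For exp-concave losses in $\mathbb R^d$, Assos, Brahmbhatt and Hazan [13] give a computational hardness result for the rate $\tilde O(md+K)$ with $m$ concepts, already when $m=2$.

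| Reference | Loss | Comparators | Regret | Time |
|---|---|---|---|---|
| [3] | convex | Hilbert ball | $O(\sqrt{TW})$ | polynomial |
| [6] | exp-concave | ball in $\mathbb R^d$ | $\tilde O(d+d^{1/3}T^{1/3}W^{2/3})$ | polynomial |
| Theorems 1, 3 | exp-concave | unknown $q$-dimensional set | $\tilde\Theta(T^{1/3}W^{2/3}+T^{1/2}W^{\beta_q})$ | exponential |
| Corollary 1 | exp-concave | same, with $T\ge(T/W)^{O(q/\delta)}$ | $O(T^{1/3+\delta}W^{2/3-\delta})$ | polynomial |

*Table I. Dynamic regret for $1\le W\le T$.*

**Contributions.** We determine the minimax regret for drift on an unknown $q$-dimensional set, up to logarithms and in the worst case over kernels (Theorems 1 and 3). We then give a polynomial-time learner that approaches the scalar rate on polynomially long streams (Theorem 2 and Corollary 1). It needs no distributional assumption and never estimates the set. It also competes with drift that is sparse in any unknown dictionary of polynomial size. Finally, we show that both long memory and nonlinearity in the labels are necessary (Theorem 3).

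Several ingredients are borrowed. Theorem 1 combines the enumeration of concept labels in [12] with chaining, in the spirit of [14]. Algorithm 1 uses the multiscale lifting of [9], [10], a variant of the constraint reduction of [15], the ridge regression identity of [16], and betting potentials as in [17], [18]. Polynomial kernels are a standard tool for improper learning [19], and high moments are used for dictionary learning in [20], [21].

The new step is to whiten the gradients so that a good tracking *strategy* becomes a low-degree polynomial in the unknown drift directions. The strategy can then be learned by gradient descent.

## II. Non-Stationary Learning on a Drift Set

Let $\mathcal H$ have kernel $\kappa$ with $\kappa(x,x)\le1$. As in [1], a loss may depend on the values of $f$ at a window of the last $H$ inputs. The *model order* of a function is the number of points in its kernel expansion.

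**Metrics of non-stationarity.** For $\mathcal S\subset\mathbb B$, let $\mathcal N(\mathcal S,\varepsilon)$ be the least number of balls of radius $\varepsilon$, centered in $\mathbb B$, that cover $\mathcal S$. Fix $q,A\ge1$. We write $u\in\mathcal U_T(W,q,A)$ if all the $u_t$ lie in some set $\mathcal S\subset\mathbb B$ and
$$\sum_{t<T}\|u_{t+1}-u_t\|\le W,\qquad \mathcal N(\mathcal S,\varepsilon)\le(A/\varepsilon)^q\quad(0<\varepsilon\le1).\tag{1}$$
The learner does not know $\mathcal S$. Every Lipschitz image of $[0,1]^q$ in $\mathbb B$ qualifies for a suitable $A$, although its linear span may have infinite dimension. One example is a Gaussian kernel expansion translated along a bounded segment.

We also use a more general measure. For a finite nonempty set $\mathcal D$ of unit vectors, define
$$\|u\|_{\mathcal D}=\inf\Big\{\sum_{h\in\mathcal D}|c_h|:\ u=\sum_{h\in\mathcal D}c_hh\Big\}.$$
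The path length in this norm is small when the increments are short, sparse combinations of elements of $\mathcal D$. The learner does not know $\mathcal D$ either.

## III. Algorithm Definition

The algorithm takes a power of two $n\ge2$, an integer $k\ge1$, and the curvature constant $\gamma$ of Assumption 2 below. Set
$$J=1+\log_2n,\quad \tau=(n/k)^{1/3},\quad Q=10k\tau+32k^2J,\quad T_0=n^{2k},\quad \eta=2^{k-1}n^{1-2k}.$$
Time is divided into *cycles* of $T_0$ rounds, and cycles into *epochs* of $n$ rounds. Within an epoch we number the rounds $t=1,\dots,n$.

**Projection.** The algorithm computes a point $z_t\in\mathcal H$ and plays $f_t=z_t/\max\{1,\|z_t\|\}$. It replaces the gradient $g_t=\nabla L_t(f_t)$ by
$$\hat g_t=\begin{cases}g_t-\langle g_t,f_t\rangle f_t,&\text{if }\|z_t\|>1\text{ and }\langle g_t,z_t\rangle<0,\\[2pt] g_t/\max\{1,\langle g_t,z_t\rangle/3\},&\text{otherwise.}\end{cases}\tag{2}$$

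**Short-term filter.** Let $\mathcal I$ be the family of the $2n-1$ dyadic subintervals of $\{1,\dots,n\}$. A vector $\theta=(\theta_I)\in\mathcal H^{\mathcal I}$ represents the trajectory $t\mapsto\sum_{I\ni t}\theta_I$. Define
$$a_t=(\mathbf 1[t\in I]\,\hat g_t)_{I\in\mathcal I},\qquad b_t=\langle\hat g_t,z_t\rangle-\frac1{2\gamma},\qquad \Sigma_t=\tau\,\mathrm{Id}+\sum_{s\le t}a_s\otimes a_s.$$
Given a prior mean $\theta_t\in\mathcal H^{\mathcal I}$, the filter performs ridge regression on the earlier pairs $(a_s,b_s)$ of the epoch:
$$\hat\theta_t=\Sigma_{t-1}^{-1}\Big(\tau\theta_t+\sum_{s<t}b_sa_s\Big),\qquad z_t=\sum_{I\ni t}\hat\theta_{I,t}.\tag{3}$$
After the round it outputs the *whitened gradient*
$$r_t=(r_{I,t})_{I\in\mathcal I}=\tau Q^{-1/2}\,\Sigma_t^{-1}a_t.\tag{4}$$

**Long-term memory.** For each $I\in\mathcal I$, summarize the epoch so far by
$$G_{I,t}=\sum_{s<t}r_{I,s},\qquad M_{I,t}=G_{I,t}\otimes G_{I,t}-5k\sum_{s<t}r_{I,s}\otimes r_{I,s},$$
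and form the feature
$$\phi_{I,t}=\frac{2k}n\,(1,M_{I,t})^{\otimes(k-1)}\otimes G_{I,t}.\tag{5}$$
Here $(1,M)$ lies in the Hilbert space $\mathbb R\oplus(\mathcal H\otimes\mathcal H)$. The memory is a Hilbert–Schmidt operator $\Xi$ that maps features to $\mathcal H$ and supplies the prior mean.

> **Algorithm 1.** At the start of each cycle, set $\Xi=0$. At the start of each epoch, reset the filter and the summaries. In each round:
>
> 1. Set $\theta_{I,t}=\Xi\phi_{I,t}$ for all $I\in\mathcal I$.
> 2. Compute $z_t$ by (3) and play $f_t$.
> 3. Observe $g_t$. Compute $\hat g_t$ by (2) and $r_t$ by (4).
> 4. Update $\Xi\leftarrow\Xi-\eta\sum_{I\in\mathcal I}r_{I,t}\otimes\phi_{I,t}$.

The tensor powers are never formed, because
$$\langle\phi,\phi'\rangle=(2k/n)^2\,(1+\langle M,M'\rangle)^{k-1}\langle G,G'\rangle.\tag{6}$$

## IV. Balancing Regret and Memory

The upper bounds use two conditions. The letter $C$ denotes an absolute constant unless stated otherwise.

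**Assumption 1.** Each $L_t$ is differentiable, and $\|\nabla L_t(f)\|\le1$ on $\mathbb B$.

**Assumption 2.** There is $\gamma\in(0,1/8]$ such that, with $\psi(x)=x-\gamma x^2$,
$$L_t(f)-L_t(u)\le\psi\big(\langle\nabla L_t(f),f-u\rangle\big)\qquad\text{for all }f,u\in\mathbb B.$$

Given Assumption 1, exp-concave losses satisfy Assumption 2 [4, Lemma 3]. Examples are the logistic loss and the square loss $(f(x)-y)^2/4$ with $|y|\le1$. Since $\psi$ is concave, both assumptions are preserved by averaging over a window or with the regularizer $\|f\|^2/2$.

We first record the cost of the algorithm. The proof is in Appendix A.

**Lemma 1.** *In round $t$ of the stream, Algorithm 1 uses a number of arithmetic operations and gradient inner products that is polynomial in $n$, $k$ and $\min\{t,T_0\}$. The degree of the polynomial is an absolute constant. For losses on a window of length $H$, the model order is at most $T_0+H$.*

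The next result ignores computation. Theorem 3 shows that it is tight up to logarithms.

**Theorem 1.** *Under Assumptions 1–2 there is a deterministic exponential-time learner, depending only on $T\ge2$ and $\gamma$, with the following property. For all $q,A\ge1$, $1\le W\le T$ and $u\in\mathcal U_T(W,q,A)$,*
$$\mathbf{Reg}_T(u)\le\frac{CA^{q/2}\log^2T}{\gamma}\Big(T^{1/3}W^{2/3}+T^{1/2}W^{\beta_q}\Big),$$
*where $\beta_q=0$ for $q\le2$ and $\beta_q=(q-2)/(2q-2)$ for $q>2$.*

*Proof.* We use two facts from [2] about projected gradient descent on a ball of radius $R$, run for $T'$ rounds with linear losses of norm at most one.

- With step $R/\sqrt i$ in round $i$, its static regret is at most $CR\sqrt{T'}$.
- With constant step $\lambda$, its regret against a sequence of path length $P$ in the ball is at most $C(R^2+RP)/\lambda+\lambda T'/2$.

*The experts.* Write $[T]=\{1,\dots,T\}$. An expert is specified by integers $0\le m\le\log_2T$ and $0\le K\le T$, and by a labeling $\chi=(\chi_0,\dots,\chi_m):[T]\to[T]^{m+1}$ that changes value at most $K$ times. Put $\varepsilon=2^{-m}$.

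For each level $j$ and label $c$, the expert runs a static learner on the ball of radius $3\cdot2^{-j}$. This learner is active when $\chi_j(t)=c$. The expert also runs one learner that is always active, with radius $2\varepsilon$ and constant step $\varepsilon\sqrt{(K+1)/T}$. It takes $z_t$ to be the sum of the active predictions, plays the projection $f_t$, and passes $\hat g_t$ from (2) to the active learners. By Lemma 2 in Appendix B, its regret is at most $\sum_t\langle\hat g_t,z_t-u_t\rangle$.

For each $(m,K)$ there are at most $T^{(m+2)(K+1)}$ labelings. Aggregate the experts by Lemma 3, with a prior that is uniform on $(m,K)$ and then on $\chi$. The cost relative to a given expert is at most $C(K+1)\log^2(T)/\gamma$.

*A good expert.* Fix $m$ with $W/\varepsilon\le T$, and let $K=\lfloor W/\varepsilon\rfloor$. Take minimal $2^{-j}$-covers $S_j$ of $\mathcal S$ for $0\le j\le m$. Each point of $S_j$ with $j\ge1$ has a parent in $S_{j-1}$ at distance at most $3\cdot2^{-j}$.

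Keep an anchor, initially $u_1$, and move it to $u_t$ whenever $u_t$ is more than $\varepsilon$ away. It moves at most $K$ times. Let $s_{m,t}\in S_m$ be a point nearest to the anchor, with ties broken in a fixed way, and let $s_{j,t}$ be its ancestors. Put $s_{-1,t}=0$. Then
$$u_t=\sum_{j=0}^m(s_{j,t}-s_{j-1,t})+e_t,\qquad\|e_t\|\le2\varepsilon,$$
and $(e_t)$ has path length at most $2W+2\varepsilon K\le4W$.

Let $\chi_j$ number the distinct values of $s_{j,t}$. The $j$th summand is constant on each label, and there are at most $(A2^j)^q$ labels. The two facts and Cauchy–Schwarz give
$$\mathbf{Reg}_T(u)\le C\Big[\frac{(1+W/\varepsilon)\log^2T}\gamma+\sqrt{\varepsilon TW}+\sqrt T\sum_{j=0}^m2^{-j}(A2^j)^{q/2}\Big].$$
The last sum is at most $A^{q/2}(m+1)\max\{1,\varepsilon^{1-q/2}\}$.

Set $\varepsilon_*=(W/T)^{1/3}$ if $q\le2$, and $\varepsilon_*=\max\{(W/T)^{1/3},W^{-1/(q-1)}\}$ if $q>2$. Taking $\varepsilon$ to be the least power of two that is at least $\varepsilon_*$ proves the theorem. ∎

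This learner enumerates all possible itineraries through the unknown set. Our main theorem avoids that search.

**Theorem 2.** *Let Assumptions 1–2 hold. Let $0<v\le1/2$, let $k$ be an integer with $1\le k\le v^{-1/2}$, and let $T\ge v^{-4k}$. Suppose that $u\in\mathbb B^T$ and some set $\mathcal D$ of $N$ unit vectors satisfy*
$$\max_t\|u_t\|_{\mathcal D}\le1/v,\qquad\sum_{t<T}\|u_{t+1}-u_t\|_{\mathcal D}\le vT.$$

*(i) Algorithm 1, with $n$ the power of two in $(v^{-2}/2,\,v^{-2}]$, satisfies*
$$\mathbf{Reg}_T(u)\le\frac C\gamma\,\log^{3/2}(1/v)\,\Big(\frac N{v^3}\Big)^{1/k}k^{1/3}\,v^{2/3}\,T.\tag{7}$$

*(ii) One deterministic learner, given only $T$ and $\gamma$ and running in time polynomial in $T$, satisfies (7) for all such $v,k,\mathcal D,u$ simultaneously.*

*Proof of (i).* We have $T\ge T_0$. Append zero losses and repeat $u_T$ so that the horizon becomes a multiple $T'\le2T$ of $T_0$.

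Fix an epoch. Write $I^+$ for the parent of $I$, and define
$$\theta^\star_{\{1,\dots,n\}}=u_1,\qquad\theta^\star_I=u_{\min I}-u_{\min I^+}\quad\text{for all other }I.$$
Then $u_t=\sum_{I\ni t}\theta^\star_I$ and $\|\theta^\star_I\|_{\mathcal D}\le2/v$. The nonzero coefficients at one level are sums of increments over disjoint ranges of time. Hence, if $P$ is the path length of the epoch in $\|\cdot\|_{\mathcal D}$,
$$\sum_I\|\theta^\star_I\|_{\mathcal D}\le1/v+JP.\tag{8}$$

By Lemma 4, the regret of the epoch is at most
$$\frac{nJ}{4\gamma\tau}+\sqrt Q\sum_{t,I}\langle r_{I,t},\theta_{I,t}-\theta^\star_I\rangle.\tag{9}$$

We compare the memory with a strategy that knows $\mathcal D$. For a unit vector $h$, define
$$\sigma_{I,t}(h)=-\frac{2k}n\big(1+\langle M_{I,t},h\otimes h\rangle\big)^{k-1}\langle h,G_{I,t}\rangle\,h,\qquad\bar\sigma_{I,t}=\frac1N\sum_{h\in\mathcal D}\sigma_{I,t}(h).\tag{10}$$
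Lemma 5 shows that, for every $I$,
$$\sum_t\langle r_{I,t},\bar\sigma_{I,t}-\theta^\star_I\rangle\le\frac1n+\Lambda\|\theta^\star_I\|_{\mathcal D},\qquad\Lambda:=\Big(\frac{2nN}v\Big)^{\frac1{2k-1}}\le2\Big(\frac N{v^3}\Big)^{1/k}.\tag{11}$$
Lemma 6 shows that the sum of $\langle r_{I,t},\theta_{I,t}-\bar\sigma_{I,t}\rangle$ over a whole cycle is at most $T_0/n$.

Combine this with (8), (9) and (11), sum over epochs, and use $|\mathcal I|<2n$:
$$\mathbf{Reg}_T(u)\le\frac{JT'}{4\gamma\tau}+\sqrt Q\Big[\frac{3T'}n+\Lambda\Big(\frac{T'}{nv}+JvT\Big)\Big].$$
Since $1/n<2v^2$, the bracket is at most $C\Lambda JvT$, and $1/\tau\le(2kv^2)^{1/3}$. Since $k^4\le v^{-2}<2n$, we have $k\le2^{1/3}\tau$. Therefore
$$\sqrt Q\le C\sqrt{Jk\tau}\le C\sqrt J\,k^{1/3}v^{-1/3}.$$
Finally $J\le C\log(1/v)$, which gives (7). ∎

*Proof of (ii).* Run Algorithm 1 for all pairs $(n,k)$ with $n=2^m\ge2$ and $n^{2k}\le T$. Aggregate these copies by Lemma 3, with prior proportional to $2^{-m-k}$. For the pair used in (i), the added regret is at most
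$$(m+k)/\gamma\le2v^{-2k}/\gamma\le2v^{2/3}T/\gamma.$$
There are $O(\log^2T)$ copies, so Lemma 1 bounds the running time. ∎

**Corollary 1.** *Let Assumptions 1–2 hold, and fix $q,A\ge1$ and $\delta\in(0,1)$. For all sufficiently small $v$ and all $u\in\mathcal U_T(vT,q,A)$, the learner of Theorem 2(ii) satisfies the following bounds, with constants depending only on $q,A,\delta,\gamma$.*

*(i) If $k=\lceil(2q+4)/\delta\rceil$ and $T\ge v^{-4k}$, then $\mathbf{Reg}_T(u)=O(v^{2/3-\delta}\,T)$.*

*(ii) If $k=\lceil\log(1/v)\rceil$ and $T\ge v^{-4k}$, then $\mathbf{Reg}_T(u)=O(v^{2/3}\log^2(1/v)\,T)$.*

*In each case, a single copy of Algorithm 1 tuned to $v$ and $k$ attains the bound. For losses on a window of length $H$, that copy has model order at most $v^{-4k}+H$.*

*Proof.* Let $S$ be a $v$-cover of $\mathcal S$ with $|S|\le(A/v)^q$. Replace each $u_t$ by a nearest point $s_t\in S$. By Assumption 1 this changes the regret by at most $vT$. The new path length is at most $3vT$.

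Let $\mathcal D$ consist of the normalized nonzero elements of $S\cup(S-S)$, or of any one unit vector if there are none. Then
$$N\le(A/v)^{2q},\qquad\|s_t\|_{\mathcal D}\le1,\qquad\|s_{t+1}-s_t\|_{\mathcal D}\le\|s_{t+1}-s_t\|.$$
For small $v$, Theorem 2 applies with $3v$ in place of $v$. The factor involving $N$ in (7) is at most $A^{2q}v^{-(2q+3)/k}$. In (i), the spare factor $v^{-1/k}$ absorbs the logarithm. In (ii), $v^{-(2q+3)/k}\le e^{2q+3}$. The model order follows from Lemma 1. ∎

The corollary also holds for any fixed convex combination of sequences that satisfy (1) with the same $\mathcal S$. To see this, round each sequence separately and use the convexity of $\|\cdot\|_{\mathcal D}$. Thus a mixture may have arbitrarily many independently moving components at no extra cost.

**Parameter selection.** The degree $k$ trades memory for regret, as Table II summarizes. The bounds involve neither the input dimension nor the spectrum of the kernel.

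| $k$ | Average regret | Required horizon and model order ($H=1$) |
|---|---|---|
| $\lceil(2q+4)/\delta\rceil$ | $O(v^{2/3-\delta})$ | $v^{-O(q/\delta)}$ |
| $\lceil\log(1/v)\rceil$ | $O(v^{2/3}\log^2(1/v))$ | $v^{-O(\log(1/v))}$ |

*Table II. Algorithm 1 on an unknown set of dimension $q$.*

## V. Lower Bounds

In this section $L_t(f)=(f(x_t)-y_t)^2/4$ with $y_t\in\{\pm1\}$. Learners may be randomized and may output any real prediction $\hat y_t$ after seeing $x_t$.

A learner has *recall $w$* if $\hat y_t$ depends only on $t$, $x_t$, the preceding $w$ examples and a random seed. Every learner has recall $T$.

A learner is *linear* if $\hat y_t$ is an affine function of the past labels, with coefficients that do not depend on the labels. Examples are kernel least squares with fixed windows or forgetting factors, and Kalman filters with any prescribed covariances.

**Assumption 3.** There are $\lceil\sqrt T\rceil$ inputs whose kernel matrix has all eigenvalues at least $1/2$.

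This holds for the Gaussian kernel on $\mathbb R^p$, by taking distant points.

**Theorem 3.** *Let Assumption 3 hold, and let $T\ge2$, $q,A\ge1$ and $1/T\le v\le1$. For each learner below, there is a distribution over data and comparators $u\in\mathcal U_T(vT,q,A)$ for which the stated bound holds with an absolute constant $c>0$.*

*(i) If the learner has recall $w$, where $1/v\le w\le T$, then*
$$\mathbb E\,\mathbf{Reg}_T(u)\ge cT\big(v^{2/3}+w^{-1/2}(vw)^{\beta_q}\big).$$
*In particular, every learner has worst-case expected regret at least $c(T^{1/3}W^{2/3}+T^{1/2}W^{\beta_q})$, where $W=vT$.*

*(ii) If the learner is linear, then, even when it knows $\mathcal S$,*
$$\mathbb E\,\mathbf{Reg}_T(u)\ge cT\,v^{(q+2)/(2q+3)}.$$

*Proof.* We hide signs in blocks of time, as in [6], and arrange the comparators to lie on a set of small covering dimension.

*Construction.* Take integers $1\le d\le n$ with $2\le n\le T$ and $d\le\sqrt T$, and take $0<\ell\le\min\{1,vn\}$. Choose $d$ points $\xi_1,\dots,\xi_d$ from Assumption 3. For $\zeta\in\{\pm1\}^d$, let $F_\zeta$ be the minimum-norm function with $F_\zeta(\xi_i)=\zeta_i$. Then $\|F_\zeta\|\le\sqrt{2d}$.

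Divide time into $\lfloor T/n\rfloor$ blocks of length $n$. In each block the inputs cycle through the points $\xi_i$. At position $j$ of block $b$, set
$$u_t=\alpha\,\omega_j\,F_{\zeta_b},\qquad\omega_j=\frac{\min\{j,n-j\}}n,\qquad\alpha^2=\frac18\min\Big\{\frac dn,\frac{\ell^2}d\Big\}.$$
Set $u_t=0$ in any remaining rounds. Given the signs, draw the labels independently with means $\mu_t=u_t(x_t)$.

Every step of $u$ has length at most $\ell/(2n)\le v$. The sequence lies on segments from the origin of length at most $\ell/4$, one for each sign vector used.

Suppose that at most $2\ell^{-q}$ sign vectors are used. If $\varepsilon\ge\ell/4$, one ball of radius $\varepsilon$ covers all the segments. Otherwise at most $2\ell^{-q}\cdot\ell/(2\varepsilon)\le\varepsilon^{-q}$ balls suffice. Hence $u\in\mathcal U_T(vT,q,1)$.

*Testing bound.* Suppose that the sign determining $\mu_t$ is uniform and independent of the other sign variables. Suppose also that the learner sees data from at most two blocks that use this sign.

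Condition on the other signs and on the seed. At most $4n/d$ visible labels depend on the sign. Each contributes at most $\alpha^2$ to the Kullback–Leibler divergence between the two hypotheses, because
$$\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2\le\alpha^2\qquad\text{for }|\mu|\le\alpha/2.$$
The total divergence is at most $1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. Since $(\hat y-\mu)^2+(\hat y+\mu)^2\ge2\mu^2$, it follows that $\mathbb E(\hat y_t-\mu_t)^2\ge\alpha^2\omega_j^2/2$.

The expected regret in round $t$ is $\mathbb E(\hat y_t-\mu_t)^2/4$. Also $\sum_j\omega_j^2\ge(n^2-1)/(12n)\ge n/16$. Therefore
$$\mathbb E\,\mathbf{Reg}_T(u)\ge2^{-11}\,T\min\{d/n,\ \ell^2/d\}.\tag{12}$$

*First term of (i).* Take $d=1$, $\ell=v^{1/3}$ and $n=\max\{2,\lceil v^{-2/3}\rceil\}$, with independent signs in all blocks. Only two sign vectors occur, and (12) gives $cTv^{2/3}$.

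*Second term of (i).* If $q\le2$, put $\ell=1$ and $n_*=w$. If $q>2$, put $\ell=(vw)^{-1/(q-1)}$ and $n_*=\ell/v$. In both cases
$$\ell\le vn_*,\qquad w/n_*=\ell^{-q},\qquad\ell/\sqrt{n_*}=w^{-1/2}(vw)^{\beta_q}.$$
If $\ell^2n_*<1$, then $q>2$ and $\ell/\sqrt{n_*}=v\sqrt{n_*}<v^{2/3}$, so the first term suffices.

Otherwise take $n=\max\{2,\lceil n_*\rceil\}\le2n_*$ and $d=\lfloor\ell\sqrt n\rfloor$. Draw $\lceil w/n\rceil\le2\ell^{-q}$ independent uniform sign vectors and use them periodically. The last $w$ rounds meet at most two blocks that use the current vector. Thus (12) gives $cT\ell/\sqrt{n_*}$. The larger of the two lower bounds proves (i).

*Proof of (ii).* Let $d$ be the largest power of two not exceeding $v^{-q/(2q+3)}$. Put $\ell=d^{-1/q}$ and $n=\max\{2,\lceil\ell/v\rceil\}$. Both $d/n$ and $\ell^2/d$ are at least $v^{(q+2)/(2q+3)}/8$.

Draw the $\zeta_b$ independently and uniformly from the rows of a $d\times d$ Hadamard matrix and their negatives. There are $2d=2\ell^{-q}$ such vectors, and the set $\mathcal S$ they generate is fixed in advance.

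These signs have the same first and second moments as fully independent uniform signs. For a linear learner, $\mathbb E(\hat y_t-\mu_t)^2$ depends on the signs only through those moments. Its expected regret therefore equals its expected regret under independent signs, to which (12) applies. ∎

By part (i), average regret $O(v^{2/3})$ requires a horizon and a recall of order at least $v^{-\max\{4,\,q+2\}/3}$. Thus the exponent of the horizon must grow linearly in $q$ to reach that rate. The learner must also use data much older than $1/v$ rounds, the time in which the target can travel unit distance.

The exponent in part (ii) is at most $3/5$. Even the best choice of subspace or noise covariance therefore leaves a linear filter polynomially short of Corollary 1.

## VI. Conclusion

For exp-concave losses, a nonparametric target that drifts on an unknown set of fixed dimension can, in the long run, be tracked almost as well as a single scalar. We determined the minimax regret for $1\le W\le T$ up to logarithms, in the worst case over kernels. We also showed that polynomial time suffices to come within $v^{-\delta}$ of the scalar rate after polynomially many rounds.

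The efficient method needs a horizon of $v^{-O(q/\delta)}$, while $v^{-\max\{4,q+2\}/3}$ suffices without computational limits. We do not know whether this gap is inherent. The exponents are also too large for the guarantee to be practical as it stands.

## Appendix A: Proof of Lemma 1

Let $E$ be the span of the gradients received so far in the current cycle. By induction, all the vectors $\hat g_s$, $r_{I,s}$, $G_{I,t}$ and $z_t$, and the range of $\Xi$, lie in $E$. Indeed, $\hat g_s\in\operatorname{span}\{g_s,z_s\}$, and $\Sigma_s^{-1}$ preserves $E^{\mathcal I}$. The gradients of one cycle involve at most $T_0+H$ inputs, which bounds the model order.

Represent vectors by their coefficients in these gradients. Then (3) and (4) are linear systems of size at most $2n\min\{t,T_0\}$. The vector $\Xi\phi$ is a sum of at most $2n\min\{t,T_0\}$ terms $-\eta\langle\phi,\phi_{I,s}\rangle r_{I,s}$. Each term is evaluated by (6). ∎

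## Appendix B: Technical Results

**Lemma 2 (Projection).** *Under Assumptions 1–2, the vector (2) satisfies $\|\hat g_t\|\le1$. For every $u\in\mathbb B$,*
$$L_t(f_t)-L_t(u)\le\psi\big(\langle\hat g_t,z_t-u\rangle\big).$$

*Proof.* The norm bound is immediate. Drop the subscripts. Since $\psi$ is increasing on $(-\infty,4]$, it suffices to prove
$$\langle g,f-u\rangle\le\langle\hat g,z-u\rangle\le4.$$
This is clear if $\|z\|\le1$. If $\|z\|>1$, there are three cases.

- If $\langle g,z\rangle<0$, then $\langle\hat g,z\rangle=0$, so the middle term is at most $1$. It exceeds the left term by $-\langle g,f\rangle(1-\langle f,u\rangle)\ge0$.
- If $0\le\langle g,z\rangle\le3$, then $\hat g=g$ and $\langle g,f\rangle\le\langle g,z\rangle\le3$.
- If $\langle g,z\rangle>3$, then $\langle\hat g,z\rangle=3$. The middle term lies in $[2,4]$, and the left term is at most $2$. ∎

The next lemma uses the multiplicative update of [22].

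**Lemma 3 (Aggregation).** *Let Assumptions 1–2 hold. Given finitely many experts $f_{t,i}\in\mathbb B$ and a prior $(p_{1,i})$, there is a learner whose total loss exceeds that of expert $i$ by at most $\gamma^{-1}\log(1/p_{1,i})$, for every $i$.*

*Proof.* Play $f_t=\sum_ip_{t,i}f_{t,i}$. Put $x_{t,i}=\langle\nabla L_t(f_t),f_t-f_{t,i}\rangle$ and update $p_{t+1,i}=p_{t,i}(1+\gamma x_{t,i})$. The weights remain a probability vector, since $\sum_ip_{t,i}x_{t,i}=0$ and $|\gamma x_{t,i}|\le1/4$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\gamma\sum_t\psi(x_{t,i})\le\log(p_{T+1,i}/p_{1,i})\le\log(1/p_{1,i}).$$
Assumption 2 finishes the proof. ∎

**Lemma 4 (Whitening).** *Let Assumptions 1–2 hold. In each epoch of Algorithm 1,*
$$\|r_t\|^2\le\frac1{32k^2},\qquad\sum_{t=1}^nr_t\otimes r_t\preceq\frac1{10k}\,\mathrm{Id}.\tag{13}$$
*If $u_t=\sum_{I\ni t}\theta^\star_I\in\mathbb B$ for all $t$, the regret of the epoch is at most (9).*

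*Proof.* We have $\|a_t\|^2\le J$ and $\Sigma_t\succeq\tau\,\mathrm{Id}$. Hence $\|r_t\|^2\le J/Q\le1/(32k^2)$.

Put $D_t=1+\langle a_t,\Sigma_{t-1}^{-1}a_t\rangle$, so that $1\le D_t\le1+J/\tau$. The Sherman–Morrison formula gives
$$\Sigma_{t-1}^{-1}a_t=D_t\,\Sigma_t^{-1}a_t,\qquad\Sigma_{t-1}^{-1}-\Sigma_t^{-1}=\frac{D_tQ}{\tau^2}\,r_t\otimes r_t.$$
Summing the second identity yields $\sum_tr_t\otimes r_t\preceq(\tau/Q)\,\mathrm{Id}$. This proves (13).

For the regret, consider ridge regression centered at the comparator:
$$\Phi_t(\theta)=\tau\|\theta-\theta^\star\|^2+\sum_{s\le t}(\langle a_s,\theta\rangle-b_s)^2.$$
The minimizer of $\Phi_{t-1}$ is $\hat\theta_t-\tau\Sigma_{t-1}^{-1}(\theta_t-\theta^\star)$. Since $\langle a_t,\hat\theta_t\rangle-b_t=1/(2\gamma)$, its residual on $(a_t,b_t)$ is
$$e_t=\frac1{2\gamma}-D_t\sqrt Q\,\langle r_t,\theta_t-\theta^\star\rangle.$$
Completing the square gives $\min\Phi_t-\min\Phi_{t-1}=e_t^2/D_t$. Consequently,
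$$\Phi_n(\theta^\star)\ge\sum_t\frac{e_t^2}{D_t}\ge\sum_t\Big[\frac1{4\gamma^2D_t}-\frac{\sqrt Q}\gamma\langle r_t,\theta_t-\theta^\star\rangle\Big].$$

By the definition of $b_t$,
$$\psi\big(\langle\hat g_t,z_t-u_t\rangle\big)=\frac1{4\gamma}-\gamma\big(\langle a_t,\theta^\star\rangle-b_t\big)^2.$$
Lemma 2 therefore bounds the regret by $n/(4\gamma)-\gamma\Phi_n(\theta^\star)$. Substitute the lower bound on $\Phi_n(\theta^\star)$ and use $1-1/D_t\le J/\tau$. ∎

**Lemma 5 (Polynomial strategy).** *Suppose that (13) holds. For every $I\in\mathcal I$ and $\theta\in\operatorname{span}\mathcal D$, the strategy (10) satisfies*
$$\sum_{t=1}^n\langle r_{I,t},\bar\sigma_{I,t}-\theta\rangle\le\frac1n+\|\theta\|_{\mathcal D}\big(nN\|\theta\|_{\mathcal D}\big)^{1/(2k-1)}.$$

*Proof.* Drop the index $I$ and fix a unit vector $h$. By (13),
$$p_t:=1+\langle M_t,h\otimes h\rangle=1+\langle h,G_t\rangle^2-5k\sum_{s<t}\langle h,r_s\rangle^2\ge\frac12+\langle h,G_t\rangle^2.$$
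Let $x=2\langle h,G_t\rangle\langle h,r_t\rangle/p_t$. Then
$$x^2\le\frac{4\langle h,r_t\rangle^2}{p_t}\le\frac1{4k^2}.$$
Since $5k-1\ge4k$,
$$0<\frac{p_{t+1}}{p_t}=1+x-(5k-1)\frac{\langle h,r_t\rangle^2}{p_t}\le1+x-kx^2.$$
As $|kx|\le1/2$, this gives $(p_{t+1}/p_t)^k\le e^{kx-k^2x^2}\le1+kx$. Equivalently,
$$p_{t+1}^k-p_t^k\le-n\,\langle r_t,\sigma_t(h)\rangle.$$
Summing from $p_1=1$ yields
$$\sum_t\langle r_t,\sigma_t(h)\rangle\le\frac{1-\langle h,G_{n+1}\rangle^{2k}}n.$$

Let $X=\max_{h\in\mathcal D}|\langle h,G_{n+1}\rangle|$. Average over $h\in\mathcal D$ and use $|\langle\theta,G_{n+1}\rangle|\le\|\theta\|_{\mathcal D}X$ to obtain
$$\sum_t\langle r_t,\bar\sigma_t-\theta\rangle\le\frac1n-\frac{X^{2k}}{nN}+\|\theta\|_{\mathcal D}X.$$
If $X^{2k-1}\ge nN\|\theta\|_{\mathcal D}$, the last two terms have nonpositive sum. Otherwise, drop the negative term and bound $X$. ∎

**Lemma 6 (Learning the strategy).** *Suppose that (13) holds in each epoch. Then, over every cycle of Algorithm 1 and for every $\mathcal D$,*
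$$\sum_{t,I}\langle r_{I,t},\theta_{I,t}-\bar\sigma_{I,t}\rangle\le T_0/n.$$

*Proof.* Define the rank-one operator $\Xi_h$ by
$$\Xi_h\phi=-\big\langle(1,h\otimes h)^{\otimes(k-1)}\otimes h,\ \phi\big\rangle\,h.$$
By (5) and (10), $\Xi_h\phi_{I,t}=\sigma_{I,t}(h)$. Its squared Hilbert–Schmidt norm is $2^{k-1}$. Thus the single operator $\Xi^\star=N^{-1}\sum_{h\in\mathcal D}\Xi_h$ produces $\bar\sigma_{I,t}$ in every epoch, and $\|\Xi^\star\|^2\le2^{k-1}$.

Let $Y_t=\sum_Ir_{I,t}\otimes\phi_{I,t}$, and let $\Xi_t$ be the memory in round $t$. The sum in the lemma equals $\sum_t\langle Y_t,\Xi_t-\Xi^\star\rangle$. By (13) and Cauchy–Schwarz,
$$\|G_{I,t}\|^2\le\frac n{10},\qquad\|M_{I,t}\|\le\frac n{10}+\frac{5n}{32}\le\frac n3,\qquad\sum_I\|r_{I,t}\|\le\frac{\sqrt n}{4k}.$$
For $n\ge2$ this gives $\|(1,M_{I,t})\|^2\le n^2/2$, and hence $\|Y_t\|^2\le(n^2/2)^{k-1}$.

Expanding $\|\Xi_t-\eta Y_t-\Xi^\star\|^2$ and telescoping gives
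$$\sum_t\langle Y_t,\Xi_t-\Xi^\star\rangle\le\frac{2^{k-1}}{2\eta}+\frac{\eta T_0}2\Big(\frac{n^2}2\Big)^{k-1}=n^{2k-1}=\frac{T_0}n.\qquad∎$$
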